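# Weak maximum principle for mixed constraints that are differentiable only along the optimal process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the weak maximum principle of de Pinho and Ilchmann without assuming that the mixed constraints are continuously differentiable, or even Lipschitz. The equality constraints are continuous, and all constraints are differentiable along the optimal process, with bounded derivatives. We assume a uniform Mangasarian–Fromovitz condition, a bound on the first order remainder, and a convexity condition on the velocities produced by connected sets of solutions of the equality constraints. The last condition is automatic when there are no equality constraints, and when there is one and the dynamics is control-affine. The endpoint set enters through a tent. Counterexamples show that the convexity condition and the tent cannot be omitted, and that the constant in the remainder bound is optimal.

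*Keywords:* Optimal control; Mixed constraints; Maximum principle; Reduced differentiability; Implicit differential equations

## 1. Introduction

Necessary conditions for problems with mixed state-control constraints are usually proved by solving the constraints for part of the control. For this reason the constraints are required to be regular on a whole tube around the optimal process, although the multiplier rule involves only their derivatives along that process. In mathematical programming no such requirement is needed: Halkin [1] showed that continuity near the minimizer and differentiability at the minimizer suffice. We study the corresponding question for the problem

$$
\text{(P)}\quad\left\{\begin{array}{ll}
\text{Minimize } l(x(0),x(1)) \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t),v(t)) &\text{for a.a. } t\in[0,1],\\
0=b(t,x(t),u(t),v(t)) &\text{for a.a. } t\in[0,1],\\
0\ge g(t,x(t),u(t),v(t)) &\text{for a.a. } t\in[0,1],\\
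v(t)\in V(t) &\text{for a.a. } t\in[0,1],\\
(x(0),x(1))\in C.
\end{array}\right.
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^{k_u}$ and $v\in\mathbb R^{k_v}$, and $b$ and $g$ have $m_b$ and $m_g$ components. Any of $k_v,m_b,m_g$ may be zero. We write $z=(x,u,v)$ and $e(x)=(x(0),x(1))$.

**Definition 1.1.** A *process* is a triple $z=(x,u,v)$, with $x$ absolutely continuous and $u,v$ measurable, that satisfies the constraints of (P). A process $\bar z$ is a *weak local minimizer of radius* $\varepsilon>0$ if it has least cost among the processes with
$$z(t)\in T_\varepsilon(t):=\{z: |z-\bar z(t)|\le\varepsilon\}\quad\text{for a.a. } t .$$

De Pinho and Ilchmann [2, Theorem 3.2] proved a weak maximum principle for (P) with Lipschitz dynamics. They assume a full rank condition, and they assume that $\nabla_z b$ and $\nabla_z g$ are continuous on $T_\varepsilon(t)$, uniformly in $t$. The rank condition was relaxed to one of Mangasarian–Fromovitz type in [3].

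Clarke and de Pinho [4] treated nonsmooth constraints under a bounded slope condition, which makes the set of feasible controls pseudo-Lipschitz in the state. Their adjoint inclusion was sharpened in [5], and criteria based on calmness were given in [6]. More recent work weakens or removes the constraint qualification [7,8]. To our knowledge, all these results need Lipschitz behaviour of the constraints on a neighbourhood of the optimal process.

For problems without mixed constraints, maximum principles that need differentiability only along the optimal trajectory are known; see [9] and the work of Sussmann [10,11], which also covers differential inclusions with a lower semicontinuity property. An equality constraint that is differentiable at just one point, however, need not have a continuous implicit function. The differential inclusion it defines may be neither lower semicontinuous nor convex valued.

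We show that this is a real obstruction, and we give a condition that removes it.

Theorem 3.1(a) establishes the weak maximum principle when $b$ is continuous and $b,g$ are differentiable only at $\bar z(t)$. The dynamics and the cost need only agree with Lipschitz functions to first order. Besides a uniform Mangasarian–Fromovitz condition and bounds on the derivatives and remainders, we impose a convexity condition (A5) on connected sets of solutions of $b=0$. Transversality is expressed by a tent of $C$. It is the usual condition when $C$ is convex or is given by regular smooth constraints.

Theorem 3.2 shows that the principle is false without (A5). It fails even for polynomial dynamics and a single equality constraint that is Lipschitz, everywhere differentiable and monotone in the control. Thus Halkin's theorem has no unconditional analogue for (P).

Theorem 3.1(b) allows every closed set $C$, provided $f$ is Lipschitz and $b$ is strictly differentiable along the process with a small Lipschitz remainder. This part is a short consequence of [4,5]. We include it so that Theorem 3.1 contains the theorem of [2]. As in [2], no Weierstrass condition is asserted. Constraints with a kink along the optimal process, which [4] allows, are not covered.

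The proof of part (a) replaces the implicit function theorem by a fixed point lemma, Lemma 4.3. The use of topological degree for implicit differential equations with zero-dimensional solution sets is due to Bielawski and Górniewicz [12]. Our lemma allows solution sets of any dimension, and it rests on Fryszkowski's selection theorem [13,14]. Treating the linearization as one of the unknowns of a fixed point problem is in the spirit of [11]. The counterexample uses stabilization by rapidly oscillating feedback, an idea familiar from [15].

## 2. Preliminaries

We write $|\cdot|$ for Euclidean and induced norms, $|r|_1=\sum_i|r_i|$, and $B,\bar B$ for open and closed unit balls. The distance to a set $S$ is $d_S$, and $K^\circ=\{\pi:\langle\pi,\kappa\rangle\le0\text{ for all }\kappa\in K\}$. A *continuum* is a nonempty compact connected set.

Measurability in $t$ is Lebesgue measurability, and joint measurability refers to the product of the Lebesgue and Borel $\sigma$-algebras. The measurable projection and selection theorems are used without further comment.

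The symbols $N_S$ and $\partial$ denote the limiting normal cone and the limiting subdifferential [16]. For a Lipschitz function, $\operatorname{co}\partial$ is Clarke's generalized gradient [17]. If $S$ is closed and $y\in S$, then $\partial d_S(y)=N_S(y)\cap\bar B$ [16, Example 8.53].

A set of measurable functions on $[0,1]$ is *decomposable* if, whenever it contains $\varphi$ and $\psi$, it contains every function that equals $\varphi$ on a measurable set and $\psi$ on its complement.

**Proposition 2.1** (Fryszkowski [13]; see also [14]). *Let $X$ be a compact metric space and $Y$ a separable Banach space. Every lower semicontinuous multifunction from $X$ into $L^1([0,1];Y)$ with nonempty closed decomposable values has a continuous selection.*

The next notion is due to Boltyanskii [18].

**Definition 2.2.** A closed convex cone $K$ is a *tent* of $C$ at $\bar e\in C$ if there is a continuous map $\Psi$ from a neighbourhood of $0$ in $K$ into $C$ such that $\Psi(\kappa)=\bar e+\kappa+o(|\kappa|)$.

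Suppose that $C$ is closed and convex, or that it is given by $C^1$ equalities and inequalities satisfying the Mangasarian–Fromovitz condition at $\bar e$. Then its tangent cone $K$ is a tent, and $K^\circ=N_C(\bar e)$.

Our hypotheses refer to a process $\bar z$, its endpoints $\bar e=e(\bar x)$, and numbers $0<\varepsilon_0\le\varepsilon$. Conditions that involve $t$ are required for almost all $t$.

- **(A1)** $f$ is jointly measurable and $f(t,\cdot)$ is continuous on $T_{\varepsilon_0}(t)$. There are $k\in L^1$ and a function $f_0$, measurable in $t$ and $k(t)$-Lipschitz on $T_{\varepsilon_0}(t)$, such that
$$|f(t,z)-f_0(t,z)|\le k(t)|z-\bar z(t)|\quad\text{on }T_{\varepsilon_0}(t)$$
and $f(t,z)-f_0(t,z)=o(|z-\bar z(t)|)$ as $z\to\bar z(t)$.
- **(A2)** There is a function $l_0$, Lipschitz near $\bar e$, with $l_0(\bar e)=l(\bar e)$ and $l(e)-l_0(e)=o(|e-\bar e|)$. The sets $C$ and $V(t)$ are closed, and the graph of $V$ is jointly measurable.

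For Lipschitz data one may take $f_0=f$ and $l_0=l$. For data that are differentiable along the process and obey the bounds in (A1), one may take the affine approximations.

We use the following special case of [5, Theorem 2.1], which refines [4, Theorem 2.1].

**Proposition 2.3.** *Let $S(t)$ be closed sets with jointly measurable graph, let $C_0$ be closed, and let $\ell$ be Lipschitz near $\bar e$. Let $\phi$ and $\phi^0$ be measurable in $t$ and Lipschitz on $T_\varepsilon(t)$ with a constant independent of $t$. Suppose that $\bar z$ minimizes $\ell(e(x))+\int_0^1\phi^0(t,z(t))\,dt$ subject to*
$$\dot x=\phi(t,z),\qquad z(t)\in S(t)\cap T_\varepsilon(t),\qquad e(x)\in C_0 .$$
*Suppose also that there is a constant $c$ such that, for almost all $t$,*
$$z\in S(t)\cap T_\varepsilon(t),\quad(\alpha_x,\alpha_u,\alpha_v)\in N_{S(t)}(z)\quad\Longrightarrow\quad|\alpha_x|\le c\,|(\alpha_u,\alpha_v)|. \tag{2.1}$$
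*Then there are $\lambda\ge0$ and an absolutely continuous $p$, not both zero, such that $(p(0),-p(1))\in\lambda\partial\ell(\bar e)+N_{C_0}(\bar e)$ and, almost everywhere,*
$$\dot p(t)\in\operatorname{co}\Big\{\alpha:(\alpha,0,0)\in\partial\big[\langle-p(t),\phi(t,\cdot)\rangle+\lambda\phi^0(t,\cdot)\big](\bar z(t))+N_{S(t)}(\bar z(t))\Big\}. \tag{2.2}$$

## 3. Main results

A bar over $b$, $g$ or their derivatives denotes evaluation at $(t,\bar z(t))$, and $\nabla$ is the derivative with respect to $z$. The first order remainders are
$$\begin{aligned}\Delta_b(t,z)&=b(t,z)-\nabla\bar b(t)(z-\bar z(t)),\\ \Delta_i(t,z)&=g_i(t,z)-\bar g_i(t)-\nabla\bar g_i(t)(z-\bar z(t)).\end{aligned}$$

- **(A3)** $b$ and $g$ are jointly measurable, $b(t,\cdot)$ is continuous on $T_{\varepsilon_0}(t)$, and $b(t,\cdot)$ and $g(t,\cdot)$ are differentiable at $\bar z(t)$. There are constants $c_0,\theta>0$ such that $|\nabla\bar b(t)|\le c_0$, $|\nabla\bar g(t)|\le c_0$ and
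$$|\Delta_b(t,z)|\le\theta|z-\bar z(t)|,\qquad|\Delta_i(t,z)|\le\theta|z-\bar z(t)|\qquad\text{on }T_{\varepsilon_0}(t),\ \text{for all } i.$$
- **(A4)** There are constants $\beta>0$ and $\Lambda$ with $\theta\Lambda<1$, and measurable functions $R(t)\in\mathbb R^{k_u\times m_b}$ and $h(t)\in\mathbb R^{k_u}$ with $|R(t)|+|h(t)|\le\Lambda$, such that
$$\bar b_u(t)R(t)=I,\qquad\bar b_u(t)h(t)=0,$$
$$\nabla_u\bar g_i(t)\,(h(t)+R(t)\mu)\le-1\quad\text{whenever }|\mu|\le1\text{ and }\bar g_i(t)\ge-\beta .$$

Apart from the inequality $\theta\Lambda<1$, hypothesis (A4) is a uniform Mangasarian–Fromovitz condition with a convenient scaling of $h$. If the differentiability at $\bar z(t)$ is uniform in $t$, then $\theta\Lambda<1$ can always be arranged by reducing $\varepsilon_0$.

Let $S(t)$ be the set of $z\in T_\varepsilon(t)$ with $b(t,z)=0$, $g(t,z)\le0$ and $v\in V(t)$. The set of feasible velocities is
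$$F(t,x)=\{f(t,x,u,v):(x,u,v)\in S(t)\}.$$
A *slice* at time $t$ is a translate of the $m_b$-dimensional space $\{0\}\times\operatorname{range}R(t)\times\{0\}$. On a slice, $x$ and $v$ are fixed, and $b=0$ is a system of $m_b$ equations in $m_b$ unknowns.

- **(A5)** If a continuum $Z\subset S(t)\cap T_{\varepsilon_0}(t)$ lies in one slice and has state component $x$, then $\operatorname{co}f(t,Z)\subset F(t,x)$.

**Theorem 3.1** (Weak maximum principle). *Let $\bar z$ be a weak local minimizer of radius $\varepsilon$ for (P), and assume (A1)–(A4). Consider either of the following cases.*

- (a) *(A5) holds, $K$ is a tent of $C$ at $\bar e$, and $N=K^\circ$.*
- (b) *$f=f_0$; for almost all $t$, $b(t,\cdot)$ is strictly differentiable at $\bar z(t)$ and $\Delta_b(t,\cdot)$ is $\theta$-Lipschitz on $T_{\varepsilon_0}(t)$; and $N=N_C(\bar e)$.*

*Then there exist $\lambda\ge0$, an absolutely continuous function $p$ and integrable functions $q,r,\eta$ such that, for almost all $t$,*

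- (i) $\|p\|_\infty+\lambda\ne0$,
- (ii) $(-\dot p(t),0,\eta(t))\in\operatorname{co}\partial\langle p(t),f_0(t,\cdot)\rangle(\bar z(t))+\nabla\bar b(t)^Tq(t)+\nabla\bar g(t)^Tr(t)$,
- (iii) $\eta(t)\in\operatorname{co}N_{V(t)}(\bar v(t))$,
- (iv) $r(t)\le0$ *and* $\langle r(t),\bar g(t)\rangle=0$,
- (v) $(p(0),-p(1))\in\lambda\partial l_0(\bar e)+N$.

*Moreover,*
$$|q(t)|+|r(t)|_1\le\Lambda k(t)|p(t)|\quad\text{for a.a. }t. \tag{3.1}$$

**Theorem 3.2** (Failure without (A5)). *There is a function $b:\mathbb R\times\mathbb R^3\times\mathbb R\to\mathbb R$ that is everywhere differentiable, locally Lipschitz, nondecreasing in $u$ and of class $C^\infty$ outside $\{x_3=u=0\}$, with*
$$|b(t,x,u)-u|\le\mathrm{const}\cdot x_3^2,$$
*for which the following holds. The problem of minimizing $x_3(1)$ subject to*
$$\dot x=(u,u^2,0),\qquad b(t,x,u)=0,\qquad x_1(0)=x_2(0)=0 \tag{3.2}$$
*has the zero process as a minimizer. It satisfies (A1)–(A4) with $f_0=f$ and $l_0=l$, and its endpoint set $C$ is a subspace. Yet no multipliers satisfy (i)–(v) with $N=N_C(0)$.*

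*The same failure occurs for a problem with linear dynamics and two equality constraints.*

Both theorems are proved in Section 4. The next lemma lists cases in which (A5) holds.

**Lemma 3.3.** *Each of the following conditions, required for almost all $t$, implies (A5).*

- (i) *The zeros of $b(t,\cdot)$ in $T_{\varepsilon_0}(t)$ meet every slice in a totally disconnected set. This includes the case $m_b=0$.*
- (ii) *$m_b=1$ and $f$ is affine in $u$.*
- (iii) *At most one component of $f$ depends on $u$.*
- (iv) *The sets $F(t,x)$ are convex.*

By Theorem 3.2, neither requirement in (ii) can be dropped, and "one component" in (iii) cannot be replaced by "two components".

**Remark 3.4.** (a) Theorem 3.1 contains [2, Theorem 3.2]. The hypotheses on $f,l,V,C$ made there give (A1) and (A2) with $f_0=f$ and $l_0=l$. Here $V(t)$ is intersected with a closed ball about $\bar v(t)$, and the Lipschitz condition is read, as usual, on a full neighbourhood of $\bar z(t)$.

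The rank and boundedness assumptions of [2] provide a bounded measurable right inverse $\Upsilon^+$ of
$$\Upsilon=\begin{bmatrix}\bar b_u&0\\ \bar g_u&\operatorname{diag}(-\bar g_i)\end{bmatrix}.$$
Let $R\mu$ and $h_0$ be the $u$-components of $\Upsilon^+(\mu,0)$ and $\Upsilon^+(0,(-2,\dots,-2))$. Then $\bar b_uR=I$ and $\bar b_uh_0=0$. For small $\beta$ we have $\nabla_u\bar g_i\,h_0\le-1$ whenever $\bar g_i\ge-\beta$. So $h=(1+c_0\|R\|_\infty)h_0$ satisfies the relations in (A4).

Finally, uniform continuity of the derivatives makes the remainders $\theta$-Lipschitz on $T_{\varepsilon_0}(t)$, with $\theta\to0$ as $\varepsilon_0\to0$. Hence case (b) applies. Since $b(t,\cdot)$ is then injective on each slice within $T_{\varepsilon_0}(t)$, (A5) holds as well.

(b) In case (a), an arbitrary closed set $C$ can be handled if the endpoint constraint admits an exact penalty. Suppose that $\bar z$ is a weak local minimizer of radius $\varepsilon$ for the cost $l+c\,d_C$ with free endpoints. The theorem, applied with $K=\mathbb R^{2n}$, then gives (i)–(v) with $N=N_C(\bar e)$.

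**Example 3.5.** Let $u$ be scalar and consider, around the zero process, the single constraint
$$b(x,u)=u+2u^2\sin(1/u)-x_1=0,$$
where $b(x,0)=-x_1$. Hypotheses (A3) and (A4) hold with $R=1$ and $h=0$. For each $x$ the zeros of $b(x,\cdot)$ form a countable set, so (A5) holds for every $f$. Theorem 3.1(a) therefore applies to any problem with this constraint that satisfies (A1) and (A2).

On the other hand, $b_u$ changes sign arbitrarily close to $u=0$. So there is no continuous implicit function through the origin. At the zeros of $b_u$ the constraint set has nonzero normals with $\alpha_u=0$, so the bounded slope condition (2.1) fails in every tube.

**Example 3.6.** The inequality $\theta\Lambda<1$ cannot be replaced by $\theta\Lambda\le1$. With scalar $x,u$ and free endpoints, minimize $x(1)$ subject to
$$\dot x=0,\qquad\max\{-t,\min\{u,t\}\}-x=0 .$$
Every process has $|x(t)|\le t$, hence $x\equiv0$. The zero process is therefore a minimizer. It satisfies all the other hypotheses of both cases, with $\theta=\Lambda=1$. But (ii) gives $q=0$ and $\dot p=0$, while (v) gives $p(0)=0$ and $p(1)=-\lambda$. This contradicts (i).

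**Example 3.7.** In case (a) one cannot take $N=N_C(\bar e)$ for arbitrary closed $C$. Bressan [19] constructed closed sets $S_1,S_2\subset\mathbb R^4$ with $S_1\cap S_2=\{0\}$, for which a Boltyanskii cone $K_1$ of $S_1$ and the Clarke tangent cone $K_2$ of $S_2$ at $0$ are strongly transversal. This means that $K_1-K_2=\mathbb R^4$ and that there is a nonzero $\kappa\in K_1\cap K_2$.

By the definition of a Boltyanskii cone, there are a closed convex cone $D$, a linear map $A$ with $AD=K_1$, and a continuous map $\Psi(c)=Ac+o(|c|)$ from a neighbourhood of $0$ in $D$ into $S_1$. Extend $\Psi-A$ to a full neighbourhood by composing it with the projection onto $D$. Minimize $-\langle\kappa,y(1)\rangle$ subject to
$$\dot c=0,\quad\dot y=u,\quad u-\Psi(c)=0,\qquad c(0)\in D,\quad y(0)=0,\quad y(1)\in S_2 .$$

Processes near zero have $y(1)\in S_1\cap S_2$, so the zero process is a weak local minimizer. It satisfies (A1)–(A5). Conditions (ii) and (v) with $N=N_C(0)$ make the adjoint variable $p_y$ constant, with $p_y\in K_1^\circ$ and $\lambda\kappa-p_y\in K_2^\circ$. Pairing with $\kappa$ gives $\lambda=0$. Then $p_y\in(K_1-K_2)^\circ=\{0\}$, and so $p=0$.

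## 4. Proofs of main results

We first normalize the problem. Put $L=\int_0^1(1+k)$ and take $L^{-1}\int_0^t(1+k)$ as the new time. This change and its inverse are absolutely continuous. They preserve the hypotheses and (i)–(v), with $q,r,\eta$ multiplied by the derivative of the time change. After translations we may therefore assume
$$k\equiv L,\qquad\bar z\equiv0,\qquad\bar e=0,\qquad f(t,0)=f_0(t,0)=0,\qquad l(0)=l_0(0)=0 .$$

Suppose that the entries of $r$ have one sign, and that $r_i=0$ whenever $\bar g_i(t)<-\beta$. Then
$$|q|+|r|_1\le\Lambda\,|\bar b_u(t)^Tq+\bar g_u(t)^Tr|. \tag{4.1}$$
Indeed, we may assume $r\le0$. Choose $\mu\in\bar B$ with $\langle q,\mu\rangle=|q|$, and pair the vector on the right with $h+R\mu$. In the original variables, (4.1) and the $u$-component of (ii) give (3.1). It remains to prove (i)–(v).

We use the following closure property twice. Let $Q(t)$ be a measurable multifunction with nonempty, compact, convex and uniformly bounded values. Then
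$$\varphi_j\to\varphi\text{ weak}^*\text{ in }L^\infty,\quad\int_0^1d_{Q(t)}(\varphi_j(t))\,dt\to0\quad\Longrightarrow\quad\varphi(t)\in Q(t)\text{ a.e.} \tag{4.2}$$
This holds because the integral is convex and continuous on $L^1$, hence weakly lower semicontinuous.

The first lemma concerns Lipschitz models of (P).

**Lemma 4.1.** *Let $\theta_1\Lambda<1$, and let*
$$b^0=\nabla\bar b\,z+\Delta^0_b,\qquad g^0_i=\bar g_i+\nabla\bar g_i\,z+\Delta_i^0 .$$
*Assume that $\Delta_b^0$ and the $\Delta_i^0$ are measurable in $t$, $\theta_1$-Lipschitz on $\varepsilon_0\bar B$, and strictly differentiable at $z=0$ with value and derivative zero. Let $C_0\ni0$ be closed. Call $z$ a model process if it satisfies the constraints of (P) with $f_0,b^0,g^0,C_0$ in place of $f,b,g,C$.*

*Suppose there are numbers $\varepsilon_j>0$ and $0\le\tau_j\to0$, and uniformly bounded measurable functions $\omega_j\ge0$ with $\int_0^1\omega_j\to0$, such that*
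$$l_0(e(x))+\tau_j|e(x)|+\int_0^1\omega_j(t)|z(t)|\,dt\ge0 \tag{4.3}$$
*for every model process with $\|z\|_\infty\le\varepsilon_j$. Then there are multipliers satisfying (i)–(v) with $N=N_{C_0}(0)$.*

**Proof.** Let $S^0(t)$ be the set of $z\in\varepsilon_0\bar B$ with $b^0=0$, $g^0\le0$ and $v\in V(t)$. Take $z\in S^0(t)$ with $|z|<\min\{\varepsilon_0,\beta/(c_0+\theta_1)\}$. Every index active at $z$ has $\bar g_i(t)\ge-\beta$. Let $r\ge0$ be supported on these indices, and let
$$\alpha\in\partial\big[\langle q,b^0(t,\cdot)\rangle+\langle r,g^0(t,\cdot)\rangle\big](z)+\{0\}\times\{0\}\times N_{V(t)}(v). \tag{4.4}$$
By (4.1) and the Lipschitz bounds,
$$(1-\theta_1\Lambda)(|q|+|r|_1)\le\Lambda|\alpha_u|,\qquad|\alpha_x|\le(c_0+\theta_1)(|q|+|r|_1).$$
In particular, $\alpha=0$ forces $(q,r)=0$. By the chain rule [16, Theorem 10.49 and Corollary 10.50], every element of $N_{S^0(t)}(z)$ has the form (4.4). Hence (2.1) holds on a small tube.

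Apply Proposition 2.3 to the cost in (4.3), and normalize the multipliers by $\lambda_j+\|p_j\|_\infty=1$. By strict differentiability, each $\alpha$ in the braces of (2.2) satisfies
$$(-\alpha,0,0)\in\operatorname{co}\partial\langle p_j(t),f_0(t,\cdot)\rangle(0)+\omega_j(t)\bar B+\nabla\bar b^Tq+\nabla\bar g^Tr-(0,0,\eta)$$
for some $q$, some $r$ as in (iv), and some $\eta\in N_{V(t)}(0)$. The $u$-component and (4.1) bound $|q|+|r|_1$, and the $v$-component then bounds $|\eta|$. Let $c$ be a common bound, independent of $j$ and $t$.

Let $\mathcal N(t)$ be the compact convex set of vectors $\nabla\bar b^Tq+\nabla\bar g^Tr-(0,0,\eta)$ with $|q|+|r|_1\le c$, with $r$ as in (iv), and with $\eta\in c\operatorname{co}\partial d_{V(t)}(0)$. Then
$$(-\dot p_j(t),0,0)\in\operatorname{co}\partial\langle p_j(t),f_0(t,\cdot)\rangle(0)+\mathcal N(t)+\omega_j(t)\bar B .$$

Along a subsequence, $\lambda_j\to\lambda$, $p_j\to p$ uniformly, and $\dot p_j\to\dot p$ weak\*. This gives (i). Replacing $p_j$ by $p$ on the right of the last inclusion causes an error of at most $L\|p_j-p\|_\infty$. So (4.2) and measurable selection give (ii)–(iv). Finally,
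$$(p_j(0),-p_j(1))\in\lambda_j\partial l_0(0)+\tau_j\bar B+N_{C_0}(0),$$
and (v) follows in the limit. $\square$

Next we construct variations. Let $\mathcal J(t)$ be the set of matrices $A$ such that
$$A^Tp\in\operatorname{co}\partial\langle p,f_0(t,\cdot)\rangle(0)\quad\text{for all }p\in\mathbb R^n .$$
This set is compact and convex, its elements have norm at most $L$, and it contains Clarke's generalized Jacobian of $f_0(t,\cdot)$ at $0$. It is measurable in $t$, because it is defined by countably many inequalities involving generalized directional derivatives.

Let $\mathcal A$ be the set of measurable selections of $\mathcal J$, with the weak\* topology of $L^\infty$. It is nonempty, convex, compact and metrizable.

Let $\sigma(t,\cdot)\ge0$ be the support function of $\operatorname{co}\partial d_{V(t)}(0)$. For $\zeta=(y,\zeta_u,\zeta_v)$ define the sublinear function
$$D(t,\zeta)=|\nabla\bar b(t)\zeta|+\max\big(\{0\}\cup\{\nabla\bar g_i(t)\zeta:\bar g_i(t)=0\}\big)+\sigma(t,\zeta_v).$$
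It measures how far $\zeta$ is from satisfying the linearized constraints.

**Lemma 4.2.** *Let $K\subset\mathbb R^{2n}$ be a closed convex cone. Suppose that no multipliers with $\lambda=0$ satisfy (i)–(v) for $N=K^\circ$. Then, for each $\delta>0$, there are continuous maps*
$$\mathcal A\times\bar B\ni(A,a)\longmapsto\zeta=(y,\zeta_u,\zeta_v)\in L^\infty,\qquad(A,a)\longmapsto\kappa\in K,$$
*such that $y$ is absolutely continuous, $\dot y=A\zeta$, and*
$$\int_0^1D(t,\zeta(t))\,dt+|e(y)-\kappa-a|<\delta . \tag{4.5}$$

**Proof.** For fixed $A$, a datum $d=(y(0),\zeta_u,\zeta_v,\kappa)\in\mathbb R^n\times L^\infty\times L^\infty\times K$ determines $y$ through $\dot y=A\zeta$. Denote the left side of (4.5) by $J(A,a,d)$. The function $a\mapsto\inf_dJ(A,a,d)$ is finite, nonnegative and sublinear on $\mathbb R^{2n}$. We claim that it vanishes.

If it does not, it has a nonzero linear minorant $\pi=(\pi_0,\pi_1)$. Taking $a=e(y)-\kappa$ gives
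$$\langle\pi,e(y)-\kappa\rangle\le\int_0^1D(t,\zeta)\,dt\quad\text{for all }d .$$
In particular, $-\pi\in K^\circ$. By the Hahn–Banach theorem, the functional $\zeta\mapsto\langle\pi,e(y)\rangle$ extends from the bounded solutions of $\dot y=A\zeta$ to a linear functional on $L^1$ dominated by $\int_0^1D$.

The extension is represented by some $\chi\in L^\infty$ with $\chi(t)\in\partial D(t,\cdot)(0)$ almost everywhere. Thus
$$\chi=-\nabla\bar b^Tq-\nabla\bar g^Tr+(0,0,\eta),$$
where $q,r,\eta$ are bounded and measurable and satisfy (iii) and (iv).

Split $A=(A_x,A_{uv})$ and $\chi=(\chi_x,\chi_{uv})$ into state and control parts. Solve $-\dot p=A_x^Tp-\chi_x$ with $p(1)=\pi_1$. Integration by parts turns the identity $\int_0^1\langle\chi,\zeta\rangle=\langle\pi,e(y)\rangle$ into
$$\int_0^1\langle\chi_{uv}-A_{uv}^Tp,(\zeta_u,\zeta_v)\rangle\,dt=\langle\pi_0+p(0),y(0)\rangle .$$
Since $y(0),\zeta_u,\zeta_v$ are arbitrary, $\chi_{uv}=A_{uv}^Tp$ and $p(0)=-\pi_0$. Hence $(-\dot p,0,0)=A^Tp-\chi$ and $(p(0),-p(1))=-\pi\ne0$. These are multipliers with $\lambda=0$, which contradicts the assumption and proves the claim.

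For fixed $d$, the solution $y$ depends continuously on $A\in\mathcal A$ in the supremum norm. Indeed, the solutions are uniformly bounded and equi-Lipschitz, and every uniform limit solves the limiting equation. So $J$ is continuous in $(A,a)$. It is also convex in $d$.

Cover $\mathcal A\times\bar B$ by finitely many open sets, on each of which one datum $d_i$ gives $J<\delta$. Combining the $d_i$ by a subordinate partition of unity gives the required maps. $\square$

The third lemma takes the place of the implicit function theorem.

**Lemma 4.3.** *Let $X$ be a nonempty compact convex metrizable subset of a Hausdorff locally convex space. Give $\Phi=\{\varphi\in L^\infty([0,1];\mathbb R^n):\|\varphi\|_\infty\le c\}$ the weak\* topology, and let $\Theta:X\times\Phi\to X$ be continuous.*

*For $\xi\in X$ let $P_\xi(t,\mu)\in\mathbb R^m$ and $Q_\xi(t,\mu)\in c\bar B\subset\mathbb R^n$ be measurable in $t$ and continuous in $\mu\in\bar B\subset\mathbb R^m$. Assume that:*

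- (i) *for each $\xi$ and almost all $t$, $|P_\xi(t,\mu)-\mu|<1$ for all $\mu\in\bar B$;*
- (ii) *if $\xi_j\to\xi$, then $\max_\mu|(P_{\xi_j},Q_{\xi_j})(\cdot,\mu)-(P_\xi,Q_\xi)(\cdot,\mu)|\to0$ in measure.*

*Then there are $\xi\in X$ and $\varphi\in\Phi$ with $\xi=\Theta(\xi,\varphi)$ and the following property. For almost every $t$ there is a continuum $Z_t\subset\bar B$ such that*
$$P_\xi(t,\cdot)=0\ \text{ on }Z_t,\qquad\varphi(t)\in\operatorname{co}Q_\xi(t,Z_t).$$

**Proof.** If $m=0$, this is the Schauder–Tychonoff theorem. Let $m\ge1$.

*Step 1: Refinement of sets of nonzero degree.* Let $\mathcal O$ be the countable family consisting of $B$ and of the connected finite unions of open balls that have rational centres and radii and closures in $B$.

For $P\in C(\bar B;\mathbb R^m)$, call $O\in\mathcal O$ *essential* if $P$ has no zero on the boundary of $O$ and the Brouwer degree $\deg(P,O,0)$ is nonzero. Call $O$ *$j$-fine* if, in addition, $\max_{\bar O}|P|<1/j$. For fixed $O$, both conditions are open in $P$.

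Every essential set $O$ contains a $j$-fine member of $\mathcal O$. To see this, cover the compact set $P^{-1}(0)\cap\bar O$ by finitely many rational balls whose closures lie in $O\cap\{|P|<1/j\}$. The components of their union belong to $\mathcal O$ and have no zeros on their boundaries. Their degrees add up to $\deg(P,O,0)$, so one of them is $j$-fine.

*Step 2: Nested sets depending continuously on $\xi$.* Identify the members of $\mathcal O$ with the coordinate unit vectors of $\ell^1(\mathcal O)$. The $L^1$ distance between two measurable $\mathcal O$-valued functions is then twice the measure of the set on which they differ.

Put $O_0(\xi,t)=B$, which is essential by (i). We construct continuous maps $\xi\mapsto O_j(\xi,\cdot)$ such that, for each $\xi$ and almost all $t$,
$$O_j(\xi,t)\text{ is }j\text{-fine for }P_\xi(t,\cdot),\qquad O_j(\xi,t)\subset O_{j-1}(\xi,t). \tag{4.6}$$

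Given $O_{j-1}$, let $\Gamma(\xi)$ be the set of measurable $\mathcal O$-valued functions that have the two properties in (4.6). It is closed and decomposable. It is nonempty by Step 1: at each $t$, take the first suitable set in an enumeration of $\mathcal O$.

To check lower semicontinuity, let $O\in\Gamma(\xi)$ and $\xi_i\to\xi$. By (ii), the openness of fineness and the continuity of $O_{j-1}$, the set of times at which $O(t)$ violates (4.6) for $\xi_i$ has measure tending to zero. On that set replace $O$ by any element of $\Gamma(\xi_i)$. This gives elements of $\Gamma(\xi_i)$ that converge to $O$. Proposition 2.1 now supplies $O_j$.

*Step 3: Passage to the limit.* Fix a point $\mu(O)$ in each $O\in\mathcal O$, and put
$$\varphi_j(\xi)(t)=Q_\xi\big(t,\mu(O_j(\xi,t))\big).$$
The map $\varphi_j$ is continuous for convergence in measure, hence continuous into $\Phi$. By the Schauder–Tychonoff theorem there is $\xi_j$ with $\xi_j=\Theta(\xi_j,\varphi_j(\xi_j))$. Along a subsequence, $\xi_j\to\xi$ and $\varphi_j(\xi_j)\to\varphi$ in $\Phi$. Then $\xi=\Theta(\xi,\varphi)$.

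Fix $i$. For $j\ge i$, the point $\mu(O_j(\xi_j,t))$ lies in $O_i(\xi_j,t)$. This set equals $O_i(\xi,t)$ outside a set of times whose measure tends to zero as $j\to\infty$. By (ii) and (4.2),
$$\varphi(t)\in\operatorname{co}Q_\xi\big(t,\overline{O_i(\xi,t)}\big)\quad\text{a.e.}$$

The set $Z_t=\bigcap_i\overline{O_i(\xi,t)}$ is a decreasing intersection of continua, hence a continuum. By (4.6), $P_\xi(t,\cdot)$ vanishes on it. The sets $\overline{O_i(\xi,t)}$ converge to $Z_t$ in the Hausdorff metric, so $\varphi(t)\in\operatorname{co}Q_\xi(t,Z_t)$. $\square$

**Proof of Theorem 3.1.** Step 1 proves case (b). Steps 2–6 prove case (a), by correcting processes of a model with linearized constraints into processes of (P).

*Step 1: Case (b).* Choose $\theta_1>\theta$ with $\theta_1\Lambda<1$, and $\nu>1$ with $\theta_1(1-1/\nu)\ge\theta$. Let $\vartheta(t,s)$ be the supremum of $|\Delta_i(t,z)|/|z|$ over all $i$ and $0<|z|\le\min\{s,\varepsilon_0\}$. It is nondecreasing in $s$, is bounded by $\theta$, and tends to zero as $s\downarrow0$. Put
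$$\Delta_i^0(t,z)=\frac{\theta_1}{\theta}\int_0^{|z|}\vartheta(t,\nu s)\,ds .$$

This function is $\theta_1$-Lipschitz and has strict derivative zero at $0$. Integrating over $[|z|/\nu,|z|]$ shows that $\Delta_i^0\ge\Delta_i$ on $\varepsilon_0\bar B$. With $\Delta_b^0=\Delta_b$ and $C_0=C$, every sufficiently small model process is therefore a process of (P). By optimality and (A2), (4.3) holds with $\omega_j=0$, $\tau_j=1/j$ and suitable $\varepsilon_j$. Lemma 4.1 gives the result.

*Step 2: Constants and moduli for case (a).* If there are multipliers with $\lambda=0$, there is nothing to prove. Assume that there are none. Define
$$\bar\omega=\max\{1,\theta,2L\},\qquad c_1=\frac{3+\theta+2c_0}{1-\theta\Lambda},\qquad c_2=2+(\bar\omega+L)(1+\Lambda c_1),$$
$$c_3=c_2\exp(c_2),\qquad\delta=\frac1{4+4c_3}.$$
Take the maps of Lemma 4.2 for this $\delta$. Choose $M\ge1$ with $\|\zeta\|_\infty\le M$ and $|\kappa|\le M$ on $\mathcal A\times\bar B$.

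For $0<\gamma\le\varepsilon_0$, let $\omega=\omega_\gamma(t)$ be the least nonnegative number such that, for all $z,z',v,v'$ of norm at most $\gamma$ and all $i$,
$$\begin{aligned}
&|\Delta_b(t,z)|,\ |\Delta_i(t,z)|,\ |f(t,z)-f_0(t,z)|\le\omega|z|,\\
&\min_{A\in\mathcal J(t)}|f_0(t,z')-f_0(t,z)-A(z'-z)|\le\omega|z'-z|,\\
&d_{V(t)}(v')\le d_{V(t)}(v)+\sigma(t,v'-v)+\omega|v'-v|,\\
&\omega\ge1\quad\text{if }-(c_0+\theta)\gamma\le\bar g_i(t)<0 .
\end{aligned} \tag{4.7}$$

The function $\omega_\gamma$ is measurable and bounded by $\bar\omega$. It tends to zero almost everywhere as $\gamma\downarrow0$. For the first line of (4.7) this follows from (A1) and (A3). For the second and third it follows from the mean value theorems for generalized Jacobians and gradients, together with their upper semicontinuity [17, 2.1.5, 2.3.7, 2.6.2 and 2.6.5]. For fixed $t$, the fourth line imposes nothing once $\gamma$ is small.

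Let $\Psi$ be the map of Definition 2.2. For small $\gamma$, let $\tau=\tau_\gamma$ be the least nonnegative number such that
$$|\Psi(\kappa)-\kappa|\le\tau|\kappa|\ \text{ on }K\cap\gamma\bar B,\qquad|l(e)-l_0(e)|\le\tau|e|\ \text{ on }2\gamma\bar B .$$
Then $\tau_\gamma\to0$. Let $L_0$ be a Lipschitz constant of $l_0$ near $0$. We take $\gamma$ so small that $L_0$ is valid on $2\gamma\bar B$ and
$$(c_0+\theta)\gamma\le\beta,\qquad M\int_0^1\omega\,dt\le\delta,\qquad M\tau\le\delta . \tag{4.8}$$

Put $\varepsilon'=\gamma/M_1$. The constant $M_1\ge2+4M$ does not depend on $\gamma$ and is fixed in Step 3. Let $\hat z=(\hat x,\hat u,\hat v)$ satisfy $\|\hat z\|_\infty\le\varepsilon'$ and
$$\dot{\hat x}=f_0(t,\hat z),\quad\nabla\bar b\,\hat z=0,\quad\bar g+\nabla\bar g\,\hat z\le0,\quad\hat v\in V(t),\quad\hat e:=e(\hat x)\in K. \tag{4.9}$$
Set
$$s_*=\frac1\delta\Big(\tau|\hat e|+\int_0^1\omega|\hat z|\,dt\Big).$$
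By (4.8), $s_*\le3\varepsilon'$. Fix $s\in(s_*,4\varepsilon']$.

*Step 3: Trial points.* Let $W$ be the set of $3L\varepsilon_0$-Lipschitz functions $w:[0,1]\to s\bar B\subset\mathbb R^n$, with the supremum norm. The set $X=\mathcal A\times\bar B\times W$ is compact, convex and metrizable. For $\xi=(A,a,w)\in X$, let $\zeta,\kappa$ be given by Lemma 4.2, and put
$$z^1=(x^1,u^1,v^1)=\hat z+s\zeta .$$
Then $|z^1|\le\gamma$ and $\hat e+s\kappa\in K\cap\gamma\bar B$.

We first move $v^1$ into $V(t)$. Cover $\mathcal A\times\bar B$ by finitely many open sets, on the $i$th of which $\zeta_v$ is within $\delta/2$ of a fixed function $\nu_i$ in $L^\infty$. Let $v_i(t)$ be a measurable choice of a nearest point of $V(t)$ to $\hat v(t)+s\nu_i(t)$.

Take a subordinate partition of unity. Divide $[0,1]$ into consecutive intervals whose lengths are its values at $(A,a)$, and put $v^2=v_i$ on the $i$th interval. Then $v^2(t)\in V(t)$ and, by (4.7),
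$$|v^2-v^1|\le d_{V(t)}(v^1)+s\delta\le s\big(D(t,\zeta)+M\omega+\delta\big).$$
If $\xi_j\to\xi$, then for almost every $t$ the corresponding values $v^2(t)$ eventually equal the value for $\xi$.

For $\mu\in\bar B\subset\mathbb R^{m_b}$ define
$$E=|w|+s\big(D(t,\zeta)+M\omega+\delta\big)+\omega|\hat z|,\qquad\rho=c_1E,$$
$$z^2=(x^1+w,u^1,v^2),\qquad z_\xi(t,\mu)=z^2+\big(0,\rho\,(h+R\mu),0\big).$$
Then $\rho\ge c_1s\delta>0$, and
$$|z^2-z^1|\le E,\qquad|z_\xi-z^1|\le E+\Lambda\rho,\qquad\omega|z^1|\le E. \tag{4.10}$$

Since $D(t,\zeta)\le(2c_0+1)M$, $\omega\le\bar\omega$ and $s\le4\varepsilon'$, the ratio $E/\varepsilon'$ is bounded by a constant independent of $\gamma,\hat z,s,\xi$. We fix $M_1$ so large that $|z_\xi|\le M_1\varepsilon'=\gamma$ always holds.

By (A3), (4.7) and (4.10), each of the remainders $\Delta_b,\Delta_i$ at $z_\xi$ is bounded in norm by
$$\min\{\theta,\omega\}\,|z_\xi|\le\omega|z^1|+\theta|z_\xi-z^1|\le(1+\theta)E+\theta\Lambda\rho .$$
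By (A4) we have $\nabla\bar b\,z_\xi=\nabla\bar b\,z^2+\rho\mu$. By (4.9) and (4.10) we have $|\nabla\bar b\,z^2|\le(1+c_0)E$. The choice of $c_1$ now gives
$$|b(t,z_\xi(t,\mu))-\rho\mu|\le(2+\theta+c_0)E+\theta\Lambda\rho<\rho . \tag{4.11}$$

We also claim that
$$g(t,z_\xi(t,\mu))\le0\quad\text{for all }\mu\in\bar B. \tag{4.12}$$
For an index with $\bar g_i(t)<-(c_0+\theta)\gamma$, this follows from $|z_\xi|\le\gamma$ and (A3).

Every other index has $\bar g_i(t)\ge-\beta$. If $\bar g_i(t)=0$, then $s\nabla\bar g_i\zeta\le sD\le E$. If $\bar g_i(t)<0$, then $\omega(t)\ge1$, so $s\nabla\bar g_i\zeta\le c_0sM\le c_0E$. In both cases (4.9) and (4.10) give $\bar g_i+\nabla\bar g_iz^2\le(1+2c_0)E$. By (A4),
$$g_i(t,z_\xi)\le(1+2c_0)E-\rho+(1+\theta)E+\theta\Lambda\rho<0 .$$

*Step 4: The fixed point.* Put
$$P_\xi(t,\mu)=\frac{b(t,z_\xi(t,\mu))}{\rho(t)},\qquad Q_\xi(t,\mu)=f(t,z_\xi(t,\mu)),\qquad c=2L\varepsilon_0 .$$
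Assumption (i) of Lemma 4.3 is (4.11). For assumption (ii), let $\xi_j\to\xi$. For almost every $t$, the values $\rho(t)$ converge, and $z_{\xi_j}(t,\mu)\to z_\xi(t,\mu)$ uniformly in $\mu$. Since $b(t,\cdot)$ and $f(t,\cdot)$ are uniformly continuous on $\varepsilon_0\bar B$, (ii) follows.

For $\xi\in X$ and $\varphi\in\Phi$, let $x(t)=x^1(0)+\int_0^t\varphi$. Define $\Theta(\xi,\varphi)=(A',a',w')$ as follows.

- $w'(t)$ is the projection of $x(t)-x^1(t)$ onto $s\bar B$. Since $|\dot x^1|\le L\gamma$, we have $w'\in W$.
- $a'$ is the projection onto $\bar B$ of
$$a''=a-s^{-1}\big[e(x)-\Psi(\hat e+s\kappa)\big].$$
- $A'(t)$ minimizes, over $\tilde A\in\mathcal J(t)$, the strictly convex function
$$|f_0(t,z^1)-f_0(t,\hat z)-s\tilde A\zeta|+\iota\,\|\tilde A\|_{\rm F}^2 .$$
Here $\|\cdot\|_{\rm F}$ is the Frobenius norm and $\iota=s\delta/(nL^2)$, so the second term is at most $s\delta$.

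The minimizer $A'(t)$ is unique, measurable in $t$ and continuous in $\zeta(t)$. Hence $\Theta$ is continuous. Let $\xi$, $\varphi$ and $Z_t$ be given by Lemma 4.3.

*Step 5: The fixed point yields a process of (P).* We have $\dot x^1=f_0(t,\hat z)+sA\zeta$ and $A=A'$. So (4.7) gives
$$|f_0(t,z^1)-\dot x^1|\le s(M\omega+\delta)\le E .$$
For every $\mu$, (4.7) and (4.10) give
$$|f(t,z_\xi)-f_0(t,z^1)|\le\omega|z_\xi|+L|z_\xi-z^1|\le E+(\bar\omega+L)(1+\Lambda c_1)E .$$
Since $\dot x(t)=\varphi(t)$ is a convex combination of such values of $f$, it follows that $|\dot x-\dot x^1|\le c_2E$.

Now $|w|=|w'|\le|x-x^1|$. By (4.5), (4.8) and $s>s_*$, we also have $\int_0^1(E-|w|)\,dt\le4\delta s$. Gronwall's lemma yields
$$\|x-x^1\|_\infty\le4c_3\delta s<s .$$
So the projection that defines $w'$ is inactive, and $x=x^1+w$.

Next, write
$$a''=\big[a-e(y)+\kappa\big]-s^{-1}e(x-x^1)+s^{-1}\big[\Psi(\hat e+s\kappa)-\hat e-s\kappa\big].$$
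Because $x(0)=x^1(0)$, this gives
$$|a''|\le\delta+4c_3\delta+\tau\big(s^{-1}|\hat e|+M\big)\le(3+4c_3)\delta<1 .$$
Therefore $a=a'=a''$, which means that
$$e(x)=\Psi(\hat e+s\kappa)\in C. \tag{4.13}$$

For almost every $t$, the set $z_\xi(t,Z_t)$ is a continuum in one slice, with state component $x(t)$. It lies in $S(t)\cap T_{\varepsilon_0}(t)$, because $P_\xi(t,\cdot)=0$ on $Z_t$, (4.12) holds, and $v^2(t)\in V(t)$. By (A5),
$$\dot x(t)\in\operatorname{co}f\big(t,z_\xi(t,Z_t)\big)\subset F(t,x(t)).$$
Measurable selection gives controls $u,v$ for which $(x,u,v)$ is a process of (P) with values in $T_\varepsilon(t)$.

*Step 6: Conclusion.* Optimality gives $l(e(x))\ge0$. We have $\tau|\hat e|\le\delta s$, and (4.13) gives $|e(x)|\le2\gamma$ and $|e(x)-\hat e|\le(M+1)s$. Hence
$$0\le l_0(e(x))+\tau|e(x)|\le l_0(\hat e)+c_4s,\qquad c_4=(L_0+1)(M+2).$$
Letting $s\downarrow s_*$, we obtain
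$$l_0(\hat e)+\frac{c_4}{\delta}\Big(\tau_\gamma|\hat e|+\int_0^1\omega_\gamma|\hat z|\,dt\Big)\ge0$$
for every solution of (4.9) with $\|\hat z\|_\infty\le\gamma/M_1$.

The constants $c_4$ and $\delta$ do not depend on $\gamma$. Along a sequence $\gamma\downarrow0$, this is (4.3) for the model with zero remainders and $C_0=K$. Since $N_K(0)=K^\circ$, Lemma 4.1 completes the proof. $\square$

**Proof of Lemma 3.3.** Let $Z$ be as in (A5). In every case $f(t,Z)\subset F(t,x)$, which settles (iv). In the other cases $f(t,Z)$ is itself convex. Under (i), $Z$ is a point. Under (ii), $Z$ is a segment on which $f(t,\cdot)$ is affine. Under (iii), $f(t,Z)$ is a connected subset of a line. $\square$

**Proof of Theorem 3.2.** We construct a constraint under which a rescaled state can neither remain at the origin nor leave it.

*Step 1: Barriers.* Consider the planar system
$$\dot y=(\mu,\mu^2-1),\qquad|\mu|\le3. \tag{4.14}$$
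For $y\ne0$ write $(n_1,n_2)=y/|y|$, and put
$$a(y)=-\tfrac12n_1,\qquad d(y)=\big(2-n_2-\tfrac12n_1^2\big)^{1/2}.$$
These functions are smooth and homogeneous of degree zero. They satisfy
$$|a|+d<3,\qquad a^2+\tfrac12d^2-1=-\tfrac12n_2 .$$

Under the feedback $\mu=a(y)+d(y)\sin\nu t$, we therefore have
$$\frac{d}{dt}|y|=-\frac12+G_1(y)\sin\nu t+G_2(y)\cos2\nu t,$$
where $G_1=d\,(n_1+2an_2)$ and $G_2=-\frac12n_2d^2$. Define
$$U(t,y)=|y|+\frac{G_1(y)\cos\nu t}{\nu}-\frac{G_2(y)\sin2\nu t}{2\nu}.$$
The functions $G_1,G_2$ are smooth and homogeneous of degree zero, and $\dot y$ is bounded. So there is an absolute constant $c>0$ such that, along solutions,
$$\big|U-|y|\big|\le\frac c\nu,\qquad\frac{dU}{dt}\le-\frac12+\frac{c}{\nu|y|}.$$

For $j\ge1$ put
$$\Sigma_j=\{y:4^{-j}<|y|<2\cdot4^{-j}\},\qquad\nu_j=c\,4^{j+1},\qquad\psi_j(t,y)=a(y)+d(y)\sin\nu_jt .$$
Suppose that a solution of (4.14) uses $\mu=\psi_j$ while it is in $\Sigma_j$. With $\nu=\nu_j$, the function $U$ decreases there. An outward crossing of $\Sigma_j$ would increase $U$ by at least $4^{-j}/2$, so no such crossing occurs.

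If a solution starts at $y(0)=0$ and obeys this rule for every $j$, it must be identically zero. This is impossible, because $(\mu,\mu^2-1)$ never vanishes. Hence no such solution exists.

*Step 2: The constraint.* Choose nondecreasing $C^\infty$ functions $\phi_1,\phi_2$ on $\mathbb R$ as follows. The function $\phi_1$ vanishes exactly on $[-3,3]$ and equals $\mu$ for $|\mu|\ge4$. The function $\phi_2$ equals $\mu$ on $[-3,3]$ and is constant on each of the half-lines $\mu\le-4$ and $\mu\ge4$.

Choose $C^\infty$ functions $\chi_j\ge0$ that are positive exactly on $\Sigma_j$. Take them so small that
$$G(t,y,\mu)=\sum_j\chi_j(y)\big(\phi_2(\mu)-\psi_j(t,y)\big)$$
converges uniformly with all derivatives. Then $G$ is smooth, and $G$ and each of its derivatives are bounded. For $x_3\ne0$ put
$$y=\Big(\frac{x_1}{x_3^2},\ \frac{x_2}{x_3^4}-t\Big),\qquad\mu=\frac u{x_3^2},$$
$$b(t,x,u)=x_3^2\,\phi_1(\mu)+\exp(-1/x_3^2)\,G(t,y,\mu).$$
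For $x_3=0$ put $b=u$.

The second summand, extended by zero at $x_3=0$, is of class $C^\infty$. The first summand equals $u$ where $|u|\ge4x_3^2$, so it is smooth outside $\{x_3=u=0\}$. Its partial derivatives $\phi_1'(\mu)$ and $2x_3(\phi_1(\mu)-\mu\phi_1'(\mu))$ are locally bounded.

Since $\phi_1(\mu)-\mu$ and $G$ are bounded, $|b-u|\le\mathrm{const}\cdot x_3^2$. Hence $b$ is also differentiable on $\{x_3=u=0\}$, where $b_u=1$ and the other partial derivatives vanish. So $b$ is everywhere differentiable and locally Lipschitz. It is nondecreasing in $u$ by construction.

Hypotheses (A1)–(A4) hold at the zero process with $R=1$, $h=0$ and $\Lambda=1$. The constant $\theta$ is arbitrarily small for small $\varepsilon_0$.

*Step 3: The zero process is the only process of (3.2).* Along any process, $x_3$ is constant. Suppose that $x_3\ne0$.

If $|\mu|>3$, then $\phi_1(\mu)$ is nonzero and has the sign of $\mu$, while $G$ has that sign or vanishes. So $b=0$ forces $|\mu|\le3$. It then forces $\mu=\psi_j(t,y)$ whenever $y\in\Sigma_j$. The dynamics in (3.2) becomes (4.14), with $y(0)=0$. Step 1 excludes this.

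Hence $x_3=0$, and then $u=0$ and $x=0$. The zero process is therefore a minimizer.

*Step 4: There are no multipliers.* Since $f_x=0$ and $\bar b_x=0$, condition (ii) makes $p$ constant. Condition (v) gives $p(1)=(0,0,-\lambda)$ and $p_3(0)=0$. Thus $\lambda=0$ and $p=0$, contrary to (i).

For the last assertion, take two controls, the dynamics $\dot x=(u_1,u_2,0)$, and the constraints $b(t,x,u_1)=0$ and $u_2-u_1^2=0$. Their Jacobian with respect to $(u_1,u_2)$ at the zero process is the identity. The trajectories and the argument of Step 4 are unchanged. $\square$
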